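# A Short Proof that Purely Epistemic Planning is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a purely epistemic Markov decision process (EMDP), the hidden state is fixed and actions only reveal information about it. Sabbadin, Lang and Ravoanjanahary showed that short-horizon policy existence for EMDPs is PSPACE-complete, taking the hardness from a theorem of Conitzer and Sandholm. We give a simpler proof, directly from quantified Boolean formulas. The difficulty is to make the agent respect the order of the quantifiers. We do this with two-literal clauses that require each action to repeat the previous observation, so no numerical estimate is needed. The same reduction without randomness shows that the deterministic case is NP-hard and cannot be approximated within any bounded ratio unless P = NP.

## Introduction

Planning in a Partially Observable Markov Decision Process (POMDP) is PSPACE-complete for short horizons (Papadimitriou & Tsitsiklis 1987). In the classical reduction, the agent chooses the existential variables of a quantified formula and chance chooses the universal ones. The changing state of the process records which variable comes next.

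An EMDP cannot keep such a record, since its state never changes and every action is always available. Nevertheless, the main theorem of (Sabbadin, Lang, & Ravoanjanahary 2007) is that short-horizon policy existence remains PSPACE-complete. Their proof translates the STATE DISAMBIGUATION problem into an EMDP, so the real work lies in the hardness proof for that problem (Conitzer & Sandholm 2003). There, the order of the variables is enforced by a triangular array of additional states, a second family of queries, and exponentially large utilities.

In this paper the formula enforces the order itself. An action for round $i+1$ must state the outcome of the coin tossed in round $i$. An agent who plays these two rounds in the wrong order has to guess the coin, and may guess wrongly.

We first recall the model and prove the PSPACE-completeness theorem. We then obtain the two other complexity results of Sabbadin *et al.*, which concern deterministic observations. The only hardness results we assume are those for quantified Boolean formulas and for satisfiability.

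## Epistemic Markov Decision Processes

### Definition

We use the model of Sabbadin *et al.* An EMDP $\langle \mathcal S,\mathcal A,\mathcal O,O,\mathcal R,b_0,H\rangle$ has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$. A hidden state $s$ is drawn once from the distribution $b_0$. Each use of an action $a$ costs $c(a)\ge 0$ and returns observation $o$ with probability $O(s,a,o)$, independently of the past given $s$. After at most $H$ actions the agent performs *stop* and receives $\mathcal R(b)$, where the *belief state* $b$ is its posterior distribution on $\mathcal S$.

All numbers are rationals written in binary. The reward function has a polynomial-size description, from which the rational $\mathcal R(b)$ can be computed in polynomial time. The EMDP is *short-term* if $H\le|\mathcal S|$. Our proofs apply equally when $H$ is given in unary.

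### Belief state update

After a history $h=(a_1,o_1,\dots,a_t,o_t)$ of positive probability, Bayes' rule gives

$$b_h(s)\ \propto\ b_0(s)\prod_{j=1}^{t}O(s,a_j,o_j).\tag{1}$$

Thus a state of positive prior is ruled out exactly when some observation received is impossible in that state. If $a$ is performed next, it returns $o$ with probability $p(o|h,a)=\sum_s b_h(s)O(s,a,o)$.

### Computing optimal policies

A *policy* $\delta$ is a tree with at most $H$ actions on each branch. Each internal node carries an action and has one child for each observation of positive probability. Each leaf carries *stop*. The value $V^\delta(b_0)$ is the expected reward minus the expected total cost. POLICY EXISTENCE asks, given an EMDP and a threshold $G$, whether $V^\delta(b_0)\ge G$ for some $\delta$.

The optimal value is $V(\emptyset)$, where $V(h)=\mathcal R(b_h)$ if $h$ contains $H$ actions, and otherwise

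$$V(h)=\max\Big\{\mathcal R(b_h),\ \max_{a}\Big(-c(a)+\sum_{o}p(o|h,a)\,V(h,a,o)\Big)\Big\}.\tag{2}$$

The sum ranges over observations of positive probability.

## Complexity of policy existence in short-term EMDPs

We reduce from the following problem, which is PSPACE-complete (Stockmeyer & Meyer 1973).

**Definition 1 (QBF)** *Given $\Phi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\,\varphi$, with $\varphi$ in conjunctive normal form, decide whether $\Phi$ is true. Equivalently, decide whether there are functions $f_1,\dots,f_n$ such that setting $x_i=f_i(y_1,\dots,y_{i-1})$ satisfies $\varphi$ for every $y\in\{0,1\}^n$.*

**Definition 2** *Given $\Phi$, take new variables $z_1,\dots,z_n$. Let $\psi$ be the set consisting of the clauses of $\varphi$, the* tautologies

$$x_i\vee\neg x_i\qquad(1\le i\le n),$$

*and the* echo clauses, *which express $z_{i+1}=y_i$:*

$$y_i\vee\neg z_{i+1},\qquad \neg y_i\vee z_{i+1}\qquad(1\le i<n).$$

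*The instance $\mathcal P_\Phi$ of* POLICY EXISTENCE *is as follows.*

- *The states are the clauses of $\psi$ and one more state $\star$. The prior is uniform.*
- *The actions are the triples $(i,u,v)$ with* index *$i\in\{1,\dots,n\}$ and $u,v\in\{0,1\}$. They cost nothing.*
- *Performing $(i,u,v)$ tosses a fresh fair coin $w\in\{0,1\}$ and proposes the values $x_i=u$, $y_i=w$, $z_i=v$. This step* hits *a clause if one of these three values makes a literal of the clause true. The observation is $\bot$ if the hidden state is a clause hit by the step, and $w$ otherwise.*
- *$\mathcal R(b)=1$ if $b(\star)=1$, and $\mathcal R(b)=0$ otherwise.*
- *$H=n$ and $G=1/|\mathcal S|$.*

Explicitly, for $w\in\{0,1\}$, the probability $O(s,a,w)$ is $0$ if $s$ is a clause hit by $a$ with coin $w$, and is $1/2$ otherwise. The remaining probability goes to $\bot$. The instance can be built in polynomial time, and it is short-term because $|\mathcal S|>n$.

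A *run* of a policy is a branch from the root to a leaf on which $\bot$ does not occur. In state $\star$ the observations are just the coins. So the runs are exactly the branches of positive probability in state $\star$, and both observations $0$ and $1$ are possible at every action node of a run. Call a policy *winning* if each of its runs hits every clause of $\psi$.

**Lemma 1** *A policy for $\mathcal P_\Phi$ has value at least $G$ if and only if it is winning.*

**Proof** The reward can be earned only when the hidden state is $\star$, in which case the policy follows a run. By (1), the states still possible at the end of a run are $\star$ and the clauses that the run has not hit. Hence

$$V^\delta(b_0)=\frac1{|\mathcal S|}\Pr(\text{the run hits every clause}\mid\star).\tag{3}$$

This probability is $1$ exactly when $\delta$ is winning. □

**Lemma 2** *$\mathcal P_\Phi$ has a winning policy if and only if $\Phi$ is true.*

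**Proof** ($\Leftarrow$) Take $f_1,\dots,f_n$ as in Definition 1. After observing $w_1,\dots,w_{i-1}$, perform $(i,f_i(w_1,\dots,w_{i-1}),w_{i-1})$, where $w_0=0$. Stop after $n$ actions or on seeing $\bot$. The values proposed along any run satisfy $\varphi$ and the equations $z_{i+1}=y_i$, so the run hits every clause of $\psi$.

($\Rightarrow$) Let $\delta$ be winning. Every run hits the $n$ tautologies in at most $n$ steps, so it uses each index exactly once. It therefore gives each variable exactly one value, and this assignment satisfies $\psi$.

Suppose that some run uses index $i+1$ before index $i$. When it reaches the node of index $i$, the variable $z_{i+1}$ already has a value $v$. Leave that node by observation $1-v$, and continue to a leaf by observations $0$. This gives a run of $\delta$ with $y_i\ne z_{i+1}$, whose assignment falsifies an echo clause. That is a contradiction.

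Hence every run uses the indices in the order $1,\dots,n$. Each $y\in\{0,1\}^n$ is then the observation sequence of a run, on which $\delta$ chooses $x_i$ as a function of $y_1,\dots,y_{i-1}$ and $\varphi$ is satisfied. So $\Phi$ is true. □

**Example 1** *The formula $\exists x_1\forall y_1\exists x_2\forall y_2\,(x_1\vee\neg y_2)\wedge(\neg x_1\vee y_2)$ is false. Without echo clauses, the agent could win by using index 2 first and then copying $y_2$ into $x_1$. With them, this plan commits to $z_2$ before $y_1$ is tossed, and fails on half of its runs.*

We now obtain the main theorem.

**Proposition 1** POLICY EXISTENCE *for short-term EMDPs is* PSPACE*-complete. Hardness holds even with a uniform prior, zero costs, three observations, observation probabilities in $\{0,\frac12,1\}$, and a reward that is $1$ for identifying one designated state and $0$ otherwise.*

**Proof** Lemmas 1 and 2 give hardness.

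Membership is the usual depth-first evaluation. Unfolding (2) gives an expression of polynomial depth in the binary operations $+$, $\times$ and $\max$. By (1), each leaf value can be computed in polynomial time from its position in the expression.

For a general $\mathcal R$, the intermediate fractions may be too long to store, so we leave them unreduced and recompute their bits on demand. Each operation increases the bit length by at most a constant factor, so all lengths are at most exponential in a polynomial of the input size. Integer addition, multiplication and comparison need only space logarithmic in the length of their operands. Any bit at a node can therefore be computed in polynomial space, with recursive calls for bits at its two children. The recursion has polynomial depth, so $V(\emptyset)\ge G$ can be decided in polynomial space. □

The argument also reproves the hardness of STATE DISAMBIGUATION itself. In that problem a query is a list of sets of states, and the answer is drawn uniformly from the entries containing the hidden state. Replace each action $a$ by the list $(K_0,K_1,\psi)$, where $K_w=\{s: O(s,a,w)>0\}$, and read these answers as $0,1,\bot$. In state $\star$ the answer is still a fair coin, and answer $w$ rules out the same clauses as before. Lemmas 1 and 2 therefore hold unchanged.

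## Deterministic EMDPs

An EMDP is *deterministic* (a D-EMDP) if the state and the action determine the observation. In this section $H$ is any finite horizon, possibly written in binary.

### Small optimal policies in D-EMDPs

**Proposition 2** *Every D-EMDP has an optimal policy with at most $2|\mathcal S|-1$ nodes.*

**Proof** Take an optimal policy with as few nodes as possible. If a node had only one child, its observation would be certain and would leave the belief unchanged. Since costs are nonnegative, the node could be skipped without loss. So every internal node has at least two children. Each state of positive prior leads to a single leaf, and each leaf is reached from such a state. Hence there are at most $|\mathcal S|$ leaves and at most $|\mathcal S|-1$ internal nodes. □

### Policy existence and approximation in D-EMDPs

**Proposition 3** POLICY EXISTENCE *for D-EMDPs is* NP*-complete.*

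**Proof** For membership, guess a policy of the size given by Proposition 2. Following it from each state of positive prior yields the probability, cost and belief at every leaf, and hence its value, in polynomial time.

For hardness, we reduce from satisfiability of a formula $\varphi(x_1,\dots,x_n)$ in conjunctive normal form, which is NP-complete (Cook 1971). Use Definition 2 without the variables $y_i,z_i$, the echo clauses and the coins. Thus action $(i,u)$ returns $\bot$ if the hidden state is a clause hit by $x_i=u$, and returns $0$ otherwise.

Each policy now has a single run. As in (3), its value is $1/|\mathcal S|$ if this run hits every clause, and $0$ otherwise. Because of the tautologies, a run that hits every clause uses each index exactly once, so it describes a satisfying assignment. Conversely, every satisfying assignment gives such a run. □

**Proposition 4** *Unless* P = NP, *finding an optimal policy for a D-EMDP is not in* APX*: no polynomial-time algorithm returns policies within a bounded ratio of the optimum. This holds even when every policy has a positive integer value.*

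**Proof** Suppose an algorithm achieves ratio at most $K$, a positive integer. In the preceding reduction, replace $\mathcal R$ by $1+K|\mathcal S|\mathcal R$. A policy now has value $K+1$ if its run hits every clause, and value $1$ otherwise. The algorithm therefore returns a policy of value $K+1$ exactly when $\varphi$ is satisfiable. Evaluating that policy decides satisfiability in polynomial time. □

## Concluding remarks

The complexity classifications proved here are those of (Sabbadin, Lang, & Ravoanjanahary 2007, Propositions 2, 6 and 7). Our main contribution is the simpler PSPACE-hardness argument, consisting of Definition 2 and Lemmas 1 and 2.

The closest work, and the simplest earlier proof we know, is (Conitzer & Sandholm 2003, Theorem 4). We keep two of its ideas: a designated state is identified by ruling out clauses, and a single action both chooses $x_i$ and draws $y_i$. Their reduction starts from stochastic satisfiability and adds $n(n+1)/2$ states, each with its own query and an exponentially large utility. That utility makes any risk of missing an added state unaffordable, and the time needed to search these states then imposes the order. The proof above needs neither the second search task nor the comparison of utilities. Every state other than $\star$ is a clause, all clauses are treated alike, and the order follows from changing one coin.

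Hiding a clause in the state goes back to (Papadimitriou & Tsitsiklis 1987). A fixed hidden clause also appears in the hardness proof for multi-environment MDPs (van der Vegt, Jansen, & Junges 2023), where a changing visible state supplies the order. Adding tautologies to make every variable receive a value is a standard device.

The principle behind the echo clauses is not new either. It is the challenge–response idea of authentication protocols. As we recall it, the PSPACE-hardness proof for adaptive stochastic packing (Dean, Goemans, & Vondrák 2005) orders its items in a similar way, with a random bit in each item that the next item must match. Here the universal variable itself is the challenge, and the response is checked by two ordinary clauses.

For deterministic observations, membership in NP is closely related to the results of (Littman 1996) on deterministic POMDPs. Our hardness construction in this case is a satisfiability version of the set cover reduction in (Conitzer & Sandholm 2003, Theorem 3), which has the same gap between zero and positive value. Using that gap removes the need for the inapproximability theorem of (Lund & Yannakakis 1994), on which Sabbadin *et al.* rely.

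## References

Conitzer, V., and Sandholm, T. 2003. Definition and complexity of some basic metareasoning problems. In *Proceedings of IJCAI-03*, 1099–1106. arXiv:cs/0307017.

Cook, S. A. 1971. The complexity of theorem-proving procedures. In *Proceedings of the 3rd ACM Symposium on Theory of Computing*, 151–158.

Dean, B. C.; Goemans, M. X.; and Vondrák, J. 2005. Adaptivity and approximation for stochastic packing problems. In *Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms*.

Littman, M. L. 1996. *Algorithms for Sequential Decision Making*. Ph.D. Dissertation, Brown University.

Lund, C., and Yannakakis, M. 1994. On the hardness of approximating minimization problems. *Journal of the ACM* 41:960–981.

Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3):441–450.

Sabbadin, R.; Lang, J.; and Ravoanjanahary, N. 2007. Purely epistemic Markov decision processes. In *Proceedings of AAAI-07*.

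Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *Proceedings of the 5th ACM Symposium on Theory of Computing*, 1–9.

van der Vegt, M.; Jansen, N.; and Junges, S. 2023. Robust almost-sure reachability in multi-environment MDPs. In *Proceedings of TACAS 2023*. arXiv:2301.11296.
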